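# Limits of closed-form spike detection for nonlinear integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossless spike test decides, from the state of a neuron and the length of a time step, whether the membrane potential reaches threshold within that step. For affine dynamics such a test can be obtained by propagating the threshold backwards in time. Exact methods are also known for a few nonlinear models, but not for the Izhikevich or the adaptive exponential neuron.

This work studies the planar family $\dot v=F(v)-w$, $\dot w=a(bv-w)$, with $a>0$ and no equilibrium on the threshold. A closed-form test may use all differentially algebraic functions, arbitrary analytic functions of one variable, and root finding. For polynomial $F$ such a test exists in exactly three cases: affine $F$; quadratic $F$ with $b=0$; and one resonant power-law family with $b=0$. For exponential $F$ none exists, provided the linear part of the model is nonsingular. A leaky neuron with two exponentially decaying conductances of distinct reversal potentials has a closed-form test if and only if the ratio of the synaptic time constants is rational. All the impossibility statements hold even locally.

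**Keywords:** spike detection, time reversal, exact simulation, nonlinear integrate-and-fire neuron, differential algebra

## 1. Introduction

Simulators of spiking networks advance each neuron from one checkpoint to the next, and must find out whether it crossed the threshold in between. With linear subthreshold dynamics the update itself is exact (Rotter and Diesmann, 1999), and spike times need not be confined to a grid (Morrison et al., 2007). A brief excursion above threshold can still go unnoticed.

Krishnan et al. (2017) removed this defect for affine dynamics. They propagate the threshold backwards in time and test whether the swept region contains the initial state. For the leaky integrate-and-fire neuron with an exponential current they obtain three explicit inequalities in the state and the step length. They also remark that the first steps of the construction extend to other dynamics.

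Two nonlinear models are well known to allow exact simulation. Brette (2006) treats conductance-based neurons with one synaptic time constant by the incomplete gamma function. Tonnelier et al. (2007) treat the quadratic neuron with an exponential current by Bessel functions. The models of Izhikevich (2003), Fourcaud-Trocmé et al. (2003), Brette and Gerstner (2005) and Touboul (2008) are integrated numerically instead.

It is therefore natural to ask whether exact tests for these models have been overlooked or cannot exist. Showing that the solutions are not elementary would not settle the matter. A simulator can tabulate any function of one variable, including a trajectory of the neuron itself, and it can solve equations. Our notion of closed form admits both devices.

The four models just cited belong to the family

$$\dot v=F(v)-w,\qquad \dot w=a(bv-w),\qquad a>0. \tag{1}$$

For $b=0$, the variable $-w$ is an exponentially decaying synaptic current. Assume that no equilibrium lies on the threshold $v=\theta$. For polynomial $F$ we prove that a closed-form test exists exactly when

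- **(A)** $F$ is affine; or
- **(B)** $F$ is quadratic and $b=0$; or
- **(C)** $F(v)=\kappa(v-v_0)^n-\frac an(v-v_0)$ with $n\ge3$, and $b=0$.

In case (C) the membrane time constant is $n$ times the synaptic one. For $F(v)=\kappa e^{v/\Delta}+cv+c_0$ with $\kappa\ne0$ and $c\ne b$, we prove that there is no closed-form test. We also determine when the restriction to one synaptic time constant can be lifted for a neuron with two conductances.

The closest mathematical results concern first integrals. Singer (1992) characterized planar systems with Liouvillian first integrals. Casale (2006) related first integrals of finite transcendence type to transversely projective structures, and Lei (2010) gave an elementary treatment. Step II below is a version of their result along a single trajectory. The use of higher variational equations follows Morales-Ruiz et al. (2007) and Casale and Weil (2018). Counting relations among derivatives to exclude functions of one variable goes back to Ostrowski (1920).

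System (1) is a Liénard equation. In the polynomial case, invariant curves and Liouvillian integrability of such equations were studied by Odani (1995), Żołądek (1998) and Demina (2023), whose method of Puiseux series at infinity we borrow. The new steps here are the passage from spike tests in our much larger function class to a projective structure, and a residue identity that decides when this structure exists.

Section 2 derives a necessary condition for general planar neurons. Section 3 applies it to (1), and Section 4 treats conductances.

## 2. A differential-algebraic analysis of the time-reversed threshold

### 2.1 Idea: watching the threshold from one trajectory

Let $T(s)$ be the time that the state $s$ needs to reach threshold. The level set $T=h$ is part of the threshold propagated backwards by $h$, and it bounds the spike region.

Fix one trajectory and record, along it, all derivatives of $T$. They describe the slope, the curvature and the higher bending of the moving threshold. A closed formula can produce only finitely many algebraically independent functions of this kind. We show that the dynamics produces infinitely many, unless a certain linear equation has a solution in the field of the model. The argument has four steps:

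I. Choose a trajectory with no accidental algebraic relations.

II. Show that the transverse derivatives of a first integral are algebraically independent along it.

III. Deduce that infinitely many derivatives of $T$ are independent, unless $dT$ is single-valued.

IV. Exclude the latter possibility using trajectories that cross the threshold twice.

### 2.2 Mathematical preliminaries

A model is an analytic vector field $X$ on $\mathbf R^N$, with flow $\Phi_t$ and first coordinate $v$. It is *Noetherian* if the coordinates and the components of $X$ lie in a finitely generated $\mathbf C$-algebra $\mathcal R$ of analytic functions that is closed under partial differentiation. We write $k$ for the fraction field of $\mathcal R$.

The *spike region* $Z$ consists of the pairs $(s,h)$ with $v(s)<\theta$ and $v(\Phi_ts)=\theta$ for some $0<t\le h$. A state below threshold is *regular* if it reaches the threshold and its first crossing has $\dot v>0$. Regular states form an open set. On this set $T$ is analytic, $XT=-1$, and $Z$ is given by $h\ge T(s)$.

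A holomorphic germ in any number of variables is *differentially algebraic* if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbf C$. This property survives analytic continuation.

The *closed-form* germs are the smallest class that

- contains all differentially algebraic germs and all holomorphic germs of one variable;
- is stable under composition, differentiation, solution of nonsingular implicit equations, and passage from a gradient to its potential.

A real analytic function is closed-form if all its germs are. Examples are algebraic, elementary, elliptic and Lambert functions, $\Gamma$ and $\zeta$, and hypergeometric functions with fixed indices.

A *closed-form test* on an open set $W$ of pairs $(s,h)$ is a representation of $Z\cap W$ as a countable union of coordinate projections of sets

$$\{x\in U:\chi(x)=0\},$$

where $U$ is open and $\chi$ is real and closed-form. Several equations can be merged into a sum of squares, and strict inequalities can be absorbed into $U$. Projections allow root finding. Countable unions allow branches and terminating loops.

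We say that a model has *no closed-form test even locally* if there is none on any $W$ containing a point $(s,T(s))$ with $s$ regular.

> **Lemma 1.** If the flow is closed-form, there is a closed-form test for all $(s,h)$. If $T$ is closed-form on no nonempty open set of regular states, there is no closed-form test even locally.

The proof is in Appendix A. The next lemma gives the property of closed formulas that we shall contradict.

> **Lemma 2.** Let $\chi$ be a closed-form germ and $\gamma$ a holomorphic curve through its base point. Those functions $(\partial^\alpha\chi)\circ\gamma$ that are differentially algebraic generate a field of finite transcendence degree over $\mathbf C$.

*Proof.* We first show that all the functions $(\partial^\alpha\chi)\circ\gamma$ are algebraic over some finitely generated differential field $L$ of germs on the curve. We use induction on the construction of $\chi$, for all curves at once.

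If $\chi$ is differentially algebraic, the claim holds because restriction cannot increase transcendence degree. Suppose that $\chi$ has one variable. Then either $\gamma$ is constant, or

$$\chi^{(j)}\circ\gamma=\Big(\frac1{\gamma'}\frac d{dt}\Big)^j(\chi\circ\gamma),$$

and two generators suffice. The chain rule handles composition and implicit functions. Differentiation needs no further generator, and a potential needs one.

Now choose a differential transcendence basis $y$ of $L$. Then $L$ has finite transcendence degree $e$ over the differential field $\mathbf C\langle y\rangle$. Let $L_0$ be the differential field generated by the differentially algebraic functions in question. The elements $y$ remain differentially independent over $L_0$, so $L_0$ is algebraically disjoint from $\mathbf C\langle y\rangle$. Its elements are algebraic over $L$, and hence its transcendence degree is at most $e$. ∎

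For a Noetherian model, every partial derivative of $T$ is differentially algebraic along a trajectory. Indeed, differentiating $XT=-1$ shows that the derivatives up to any given order satisfy a linear differential system with coefficients in $\mathcal R$. So if $T$ is closed-form, its derivatives have finite transcendence degree along every trajectory.

### 2.3 Derivation of the necessary condition

Consider a planar Noetherian model $\dot v=P$, $\dot w=Q$. Assume that it has a *simple tangency*: a point $(\theta,y_0)$ where $\dot v=0$ and $\ddot v=QP_w\ne0$. Put

$$\phi=Q/P,\qquad D=\partial_v+\phi\,\partial_w,$$

and consider the equations

$$D\nu+r\phi_w\nu=0\qquad(\nu\ne0,\ r\text{ a positive integer}), \tag{2a}$$

$$DA+\phi_wA+\phi_{ww}=0, \tag{2b}$$

$$DS+2\phi_wS+\phi_{www}=0. \tag{2c}$$

Since $[\partial_w,D]=\phi_w\partial_w$, a solution of (2a) gives the solution $A=\nu_w/(r\nu)$ of (2b). A solution of (2b) gives the solution $S=A_w-A^2/2$ of (2c). If $H$ is a nonconstant first integral, then $\nu=H_w$ solves (2a) with $r=1$, and $S$ is the Schwarzian derivative of $H$ with respect to $w$. A solution of (2c) in $k$ is known as a transversely projective structure.

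Throughout this subsection we assume that **(2c) has no solution in $k$**. Then neither (2a) nor (2b) has one, and $k$ contains no nonconstant first integral.

#### 2.3.1 Choice of a trajectory

Take a countable basis of $\mathcal R$ over $\mathbf C$. The constants of $X$ in $k$ are $\mathbf C$, so every finite subfamily has a nonzero Wronskian with respect to $X$. By Baire's theorem, any nonempty open set of regular states contains a point where $P$ and all these Wronskians are nonzero.

Let $\gamma$ be the trajectory through this point. Restriction to $\gamma$ embeds $k$ in the field $\mathcal M$ of meromorphic germs on $\gamma$. There $D$ becomes $d/dv$, with constants $\mathbf C$.

For a function $U$ near $\gamma$, write

$$U_j=(\partial_w^jU)|_\gamma,\qquad \hat U=\sum_{j\ge1}U_j\frac{x^j}{j!}.$$

Leibniz's rule gives

$$\widehat{DU}=D\hat U+\hat\phi\,\partial_x\hat U. \tag{3}$$

Choose an analytic first integral $H$ that vanishes on $\gamma$ and has $H_w\ne0$. Then $\hat H$ solves

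$$DY+\hat\phi\,\partial_xY=0. \tag{4}$$

This is a triangular linear system for the coefficients $Y_j$. Its $j$-th equation reads $DY_j=-j\phi_wY_j+\cdots$, where the omitted terms involve $Y_1,\dots,Y_{j-1}$.

Every series in $x\mathcal M[[x]]$ is a power series in $\hat H$. It solves (4) exactly when it equals $\psi(\hat H)$ for a series $\psi$ with constant coefficients.

#### 2.3.2 Derivatives of a first integral

We claim that $H_1,H_2,\dots$ are algebraically independent over $k$. Otherwise let $m$ be minimal such that $H_m$ is algebraic over $K=k(H_1,\dots,H_{m-1})$.

If $m=1$, the norm of $H_1$ solves (2a) in $k$, which is excluded. If $m\ge2$, the mean of the conjugates of $H_m$ lies in $K$ and satisfies the same linear equation as $H_m$. The two therefore differ by a constant multiple of $H_1^m$. Thus $H_m\in K$.

Introduce indeterminates $Y_j$, let $D$ act on them by (4), and identify $K$ with $k(Y_1,\dots,Y_{m-1})$. Define $k$-linear derivations $e_i$ coefficientwise by $e_iY=Y^i$, where $Y=\sum Y_jx^j/j!$. They preserve $K$. They commute with $D$, because powers of a solution of (4) are solutions. Moreover $[e_i,e_l]=(l-i)e_{i+l-1}$.

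Below we repeatedly use that a solution in $K$ of $Dy=-j\phi_wy$ is a constant multiple of $Y_1^j$.

- **Case $m=2$.** The element $A=H_2/H_1\in k(Y_1)$ solves (2b). Hence $e_1A=CY_1$ for a constant $C$. Then $A-CY_1$ lies in $k$ and solves (2b), a contradiction.

- **Case $m=3$.** The element $S=H_3/H_1-\frac32(H_2/H_1)^2\in k(Y_1,Y_2)$ solves (2c). Hence $e_2S=2CY_1^2$ and $e_1S=2C'Y_1^2$ for constants $C,C'$. On $K$ we have $e_2=2Y_1^2\partial_{Y_2}$ and $e_1=Y_1\partial_{Y_1}+Y_2\partial_{Y_2}$. The first identity gives $S-CY_2\in k(Y_1)$. The second then gives $C=0$ and $S-C'Y_1^2\in k$. This element solves (2c), a contradiction.

- **Case $m\ge4$.** Put $y=Y_m-H_m$, with $H_m$ regarded as an element of $K$. Then $Dy=-m\phi_wy$. For $i\ge2$ the element $e_iy$ lies in $K$, so it is a constant multiple of $Y_1^m$. It is therefore killed by every $e_l$ with $l\ge2$. This yields the contradiction
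$$0=[e_2,e_{m-1}]y=(m-3)e_my=(m-3)\,m!\,Y_1^m.$$

The claim follows. It implies:

$(*)$ *A solution of (4) in $x\mathcal M[[x]]$ whose coefficients have finite transcendence degree over $k$ is zero.*

Indeed, a nonzero solution has the form $\psi_1(\hat H)^r$, where $r\ge1$ and $\psi_1$ is invertible under composition. Extracting a root and inverting $\psi_1$ shows that all the $H_j$ are algebraic over the field generated by its coefficients.

#### 2.3.3 Derivatives of the spike time

Suppose that $T_1,T_2,\dots$ have finite transcendence degree over $k$. Since $DT=-1/P$, equation (3) shows that $\hat T$ solves an inhomogeneous version of (4) with coefficients in $k$.

Each field $k(H_j,T_j:j\le m)$ is a Picard–Vessiot extension of $k$. It has no new constants. It is generated by a fundamental matrix of the truncated system, made homogeneous by one extra constant coordinate; the columns come from $\hat T,\hat H,\dots,\hat H^m$.

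We use two standard facts (van der Put and Singer, 2003, ch. 1). Differential $k$-automorphisms extend from one Picard–Vessiot extension of $k$ to a larger one. An element fixed by all of them lies in $k$.

Let $\pi$ be such an automorphism of the union of these fields. Then $\pi\hat T-\hat T$ solves (4), and its coefficients have finite transcendence degree. By $(*)$ it vanishes. Hence every $T_j$ lies in $k$.

Let $\rho\in k$ restrict to $T_1$. The identity $D\rho+\phi_w\rho=\partial_w(-1/P)$ holds on $\gamma$, and therefore in $k$. Differentiating it in $w$ shows that $\sum_{j\ge1}(\partial_w^{j-1}\rho)x^j/j!$ solves the same equation as $\hat T$. By $(*)$ the two series coincide.

Thus $T_w-\rho$ vanishes to infinite order along $\gamma$, so $T_w=\rho$. It follows that $dT$ agrees near $\gamma$ with a one-form $\omega$ whose coefficients lie in $k$.

#### 2.3.4 Double crossings and final condition

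Consider the propagated threshold

$$\Psi(t,y)=\Phi_t(\theta,y).$$

This analytic map has a connected domain and is generically a local diffeomorphism. On some open subset we have $T\circ\Psi=-t$. By analytic continuation, $\Psi^*\omega=-dt$ on the whole domain.

Apply the implicit function theorem to $(v(\Psi(t,y))-\theta)/t$ at $(0,y_0)$. It shows that the trajectory through $(\theta,y)$ meets the threshold again at a time $t_*(y)$, in a point $(\theta,\iota(y))$. Both functions are analytic, and $t_*'(y_0)=-2/Q(\theta,y_0)\ne0$. We have

$$\Psi(t+t_*(y),y)=\Psi(t,\iota(y)).$$

Pulling back $\omega$ by both sides gives $dt+dt_*=dt$, a contradiction. So the $T_j$ have infinite transcendence degree. With Lemmas 1 and 2 we obtain:

> **Theorem 1.** Let a planar Noetherian model have a simple tangency with the threshold, and suppose that (2c) has no solution in $k$. Then every nonempty open set of regular states meets a trajectory along which the derivatives $\partial_w^jT$ have infinite transcendence degree. The spike time is nowhere closed-form on the regular states, and there is no closed-form test even locally.

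### 2.4 Fixed time steps and higher dimensions

If $h$ is fixed in advance, the time-reversed threshold is a single curve and can be tabulated. One may still ask whether it satisfies an algebraic differential equation.

Work on a connected open set of regular states where $T_v\ne0$. Put $\Lambda=\partial_w-(T_w/T_v)\partial_v$ and $v_j=\Lambda^jv$. Suppose that, for uncountably many $h$, an arc $v(w)$ of the curve $T=h$ satisfies an algebraic differential equation.

Then one finite family of monomials in $w,v,v_1,v_2,\dots$ has a $\Lambda$-Wronskian that vanishes on uncountably many of these arcs, and hence identically. These monomials are linearly dependent over the constants of $\Lambda$. Only finitely many such constants occur, so $k(v_1,v_2,\dots)$ has finite transcendence degree.

This field contains $T_v=1/(Qv_1-P)$ and $T_w=-v_1T_v$. It is stable under $\Lambda$. It is also stable under $X$, because $[X,\Lambda]=-(\Lambda Q)\Lambda$. It is therefore stable under both partial derivatives, so $T$ is differentially algebraic. Theorem 1 excludes this.

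Next, consider a Noetherian model on $\mathbf R^N$ that reduces to the planar one on an invariant coordinate plane. Define $\Psi$ as before, now with $y\in\mathbf R^{N-1}$. The partial derivatives of $T$ pull back to meromorphic functions on its connected domain, since they are derivatives of $-t$ with respect to the components of $\Psi$.

By Theorem 1, infinitely many of them are algebraically independent along one trajectory in the plane. The Wronskians in $t$ of their monomials are therefore not identically zero. By Baire's theorem, the same independence holds along a dense set of trajectories. Lemmas 1 and 2 apply again.

> **Corollary.** Assume the hypotheses of Theorem 1.
>
> (i) For all but countably many $h$, no arc $v(w)$ of the curve $T=h$, lying among regular states with $T_v\ne0$, satisfies an algebraic differential equation.
>
> (ii) A Noetherian model on $\mathbf R^N$ that reduces to the planar model on an invariant coordinate plane has no closed-form test even locally.

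Part (ii) covers the addition of any number of exponential or alpha-shaped synaptic currents or conductances.

## 3. Application: polynomial and exponential integrate-and-fire neurons

### 3.1 The model and its solvable cases

We return to (1). The absence of an equilibrium on the threshold means $F(\theta)\ne b\theta$. The point $(\theta,F(\theta))$ is then a simple tangency.

In cases (A)–(C) the flow is differentially algebraic. For (A) this is clear. In case (B), the equation for $v$ is a Riccati equation, whose linearization becomes Bessel's equation in a multiple of $\sqrt w$. For $w(0)>0$, the solution is therefore rational in $v(0)$ and in differentially algebraic functions of $w(0)$ and $w(0)e^{-at}$. Analytic continuation covers the remaining states.

In case (C), put $v=v_0+e^{-at/n}x$ and $\tau=\int_0^te^{-a(n-1)t'/n}dt'$. Then

$$dx/d\tau=\kappa x^n-w_0,\qquad w_0=w(0).$$

The solution $x(\tau,x_0,w_0)$ satisfies

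$$\partial_{x_0}x=\frac{\kappa x^n-w_0}{\kappa x_0^n-w_0},\qquad x_0\partial_{x_0}x+nw_0\partial_{w_0}x-(n-1)\tau\partial_\tau x=x,$$

the second identity by scaling. So the field $\mathbf C(\tau,x_0,w_0,x)$ is closed under partial differentiation.

By Lemma 1, all three cases have closed-form tests. It remains to show that (2c) is unsolvable in the other cases.

### 3.2 Mathematical preliminaries: solutions at infinite potential

Rescale time and $w$ so that $a=1$, and replace $w$ by $p=F(v)-w$. This substitution leaves the form of (2c) unchanged. With $'=d/dv$, trajectories satisfy

$$p'=\phi=f+\frac gp,\qquad f=F'-1,\quad g=F-bv. \tag{5}$$

Equation (2c) becomes

$$S'+\Big(f+\frac gp\Big)S_p-\frac{2g}{p^2}S-\frac{6g}{p^4}=0, \tag{6}$$

where $S'$ is taken at fixed $p$. Its solvability is unaffected by translating $v$, or by scaling $v$ and $p$ with a common complex factor. We treat two cases together.

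- **Polynomial case.** Here $F$ is monic of degree $n\ge2$, and $b\ne0$ if $n=2$. Let $\mathcal O=\mathbf C[v]$, let $\mathbb K$ be the field of Puiseux series in $1/v$, and put $\delta=1$.
- **Exponential case.** Here $F=E+cv+c_0$, where $E$ is a nonzero multiple of $e^v$ and $c\ne b$. Let $\mathcal O=\mathbf C[v,E]$, let $\mathbb K$ be the field of Puiseux series in $1/E$ over $\overline{\mathbf C(v)}$, and put $n=1$, $\delta=0$.

In both cases $k=\operatorname{Frac}(\mathcal O)(p)$. The field $\mathbb K$ is algebraically closed, its constants are $\mathbf C$, and $\mathcal O$ is closed under integration.

Let $\deg$ denote the leading exponent of $v$ or of $E$, respectively. Then $\deg g=n$, $\deg f=n-\delta$ and $\deg v=\delta$. Also $\deg y'\le\deg y-\delta$, with equality if $\deg y\ne0$.

We list the solutions in $\mathbb K$ of $p(p'-f)=g$. Comparison of degrees excludes $\deg p>n$.

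**The slow solution.** If $\deg p<n$, then $\deg p=\delta$. On series of this degree, the map $p\mapsto g/(p'-f)$ lowers the degree of differences by at least $n-\delta>0$. There is thus exactly one such solution, which we call $q$.

**The fast solutions.** If $\deg p=n$, then $w=F-p$ satisfies $w'=(bv-w)/p$. This gives first $\deg w\le\delta$, then $\deg w'\le\delta-n$, and hence $\deg w\le0$.

In the quadratic case we obtain $w'=b/v+\cdots$. No Puiseux series has such a derivative, so there are no fast solutions.

In the other cases $n>2\delta$, and $p=F+\eta+u$ with $\eta\in\mathbf C$ and $\deg u<0$. The constant $\eta$ determines $p$. Indeed, a nonzero difference $y$ of two fast solutions has $\deg(y'/y)=-n<-\delta$, which is impossible if $\deg y<0$.

To construct these solutions as a family, regard $\eta$ as a variable. Say that $\sum_{j\ge0}y_j\eta^j$ has *weight* at most $m$ if $\deg y_j\le m-jn$ for all $j$. Starting from $u=0$, iterate

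$$u\longmapsto-\int\frac{bv+\eta+u}{F+\eta+u}$$

on series of weight at most $\delta$, taking termwise primitives of negative degree. These primitives exist: every coefficient of the integrand has degree below $-\delta$, and in the exponential case only polynomials in $v$ occur as coefficients.

The iteration lowers the weight of differences by at least $n-\delta$, so it converges. The resulting family $p(\eta)$ can be evaluated and Taylor-expanded at every complex $\eta$. In the polynomial case,

$$p(\eta)=F+\eta+\frac b{n-2}v^{2-n}+O(v^{1-n}). \tag{7}$$

Put $J=1/p_\eta=\sum_jJ_j\eta^j$. Then $J-1$ has negative weight, and (5) gives $J'=Jg/p^2$. Up to lower weight, $J'$ therefore equals $F(F+\eta)^{-2}$. Hence

$$J_j'=(-1)^j(j+1)F^{-j-1}+\text{terms of lower degree}. \tag{8}$$

### 3.3 The residue identity

Suppose that $S\in k$ solves (6). We regard $S$ as a rational function of $p$ over $\mathbb K$ and add up its residues. At a pole $p_*\ne0$, the most singular term of (6) shows that $p_*$ solves (5). So there are four places to examine.

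**At infinity.** Write $S=\sum s_jp^j$ in descending powers. Equation (6) gives

$$s_j'+(j+1)fs_{j+1}+jgs_{j+2}\in\mathcal O.$$

By descending induction, every $s_j$ lies in $\mathcal O$. In particular so does $s_{-1}$, which is the sum of the finite residues.

**At $p=0$.** The terms of order at most $-3$ in (6) give

$$S=-\frac3{2p^2}+\frac f{gp}+\cdots.$$

The residue is $f/g$.

**At the slow solution.** Suppose that there is a pole of order $m$, with leading coefficient $\sigma$. Then $\sigma'/\sigma=(2-m)g/q^2$. Since $\deg(g/q^2)=n-2\delta>-\delta$, we must have $m=2$ and $\sigma\in\mathbf C$. The next order of (6) shows that the residue $r$ satisfies

$$r=\frac{2\sigma}q+\frac{q^2r'}g.$$

The operator $y\mapsto q^2y'/g$ lowers degrees by at least $n-\delta$. Hence $r=2\sigma(1/q+\varepsilon)$, where $\varepsilon$ is the unique solution of

$$\varepsilon=\frac{q^2\varepsilon'-q'}g. \tag{9}$$

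If there is no pole at $q$, we put $\sigma=0$. Define $G=q^2\varepsilon'/g$. Using $f/g=q'/g-1/q$, we find that the residues at $0$ and $q$ add up to

$$(1-2\sigma)\frac fg+2\sigma G.$$

**At a fast solution $p(\eta_0)$.** Substitute $p=p(\eta)$, expand at $\eta_0$, and set

$$R=Sp_\eta^2+\{p,\eta\},$$

where the braces denote the Schwarzian derivative. From $p'=\phi$ we get $(p_\eta^2)'=2\phi_pp_\eta^2$ and $\{p,\eta\}'=\phi_{ppp}p_\eta^2$. Equation (6) therefore says that $R'=0$, so $R$ has constant Laurent coefficients.

The Schwarzian term is regular at $\eta_0$. The residue of $S\,dp$ thus equals that of $RJ\,d\eta$. It is a linear combination of the $J_j$ with constant coefficients, convergent in $\mathbb K$.

Now add all the finite residues and differentiate. The result lies in $\mathcal O$ and has negative degree, so it vanishes. There are therefore constants $\sigma,\mu_0,\mu_1,\dots$ such that

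$$(1-2\sigma)\Big(\frac fg\Big)'+2\sigma G'+\sum_{j\ge0}\mu_jJ_j'=0. \tag{10}$$

In the quadratic case the sum is absent.

### 3.4 Case analysis and final classification

#### 3.4.1 Exponential nonlinearity

Since $c\ne b$, the function $\lambda=f-g$ is a polynomial of degree exactly one in $v$. We have

$$\frac fg=1+\frac\lambda E+\cdots,\qquad q=-1+\frac\lambda E+\cdots,\qquad \varepsilon=\frac{\lambda-\lambda'}{E^2}+\cdots.$$

Thus $(f/g)'$ has degree $-1$ and $G'$ has degree $-3$. Both leading coefficients are polynomials of degree exactly one in $v$.

Whatever $\sigma$ is, the first two terms of (10) have a nonzero sum with a nonconstant leading coefficient. By (8), the last term is zero or has a constant leading coefficient. So (10) is impossible.

#### 3.4.2 Quadratic nonlinearity

For polynomial $F$ of any degree $n\ge2$, the leading terms are

$$q\sim-\frac vn,\qquad \varepsilon\sim\frac{v^{-n}}n,\qquad \Big(\frac fg\Big)'\sim-\frac n{v^2},\qquad G'\sim\frac{2n-1}{n^2}v^{-2n}. \tag{11}$$

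For $n=2$ and $b\ne0$, identity (10) involves only two series, of degrees $-2$ and $-4$. Their coefficients $1-2\sigma$ and $2\sigma$ cannot both vanish. So (10) is again impossible.

#### 3.4.3 Degree at least three

By (8) and (11), identity (10) forces $\sigma=\frac12$, then $\mu_0=0$, and finally

$$G'=-\mu_1J_1'+O(v^{-3n}). \tag{12}$$

Since $\sigma\ne0$, the slow solution is a pole of $S$ and is therefore algebraic over $\mathbf C(v)$. Its conjugates also solve (5). They are $p_0=q$ and some fast solutions $p_1,\dots,p_\ell$, with $\ell\ge0$.

An algebraic solution of (5) has no pole at finite $v$, because near such a pole $p'$ would be unbounded while $f+g/p$ is bounded. Hence $\sum p_i$ is a polynomial. After translating $v$, equation (7) gives

$$q=-\frac vn\Big(1+Bv^{1-n}+O(v^{-n})\Big),\qquad (n-2)B=n\ell b. \tag{13}$$

Insert this in $g=q(q'-f)$. We obtain

$$F-\frac vnF'=\Big(B+b-\frac{n-1}{n^2}\Big)v+O(1),$$

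and therefore

$$F=v^n+cv+c_0,\qquad c=\frac n{n-1}(B+b)-\frac1n. \tag{14}$$

Appendix B compares the first correction terms in (12) and finds

$$(n-2)B=b. \tag{15}$$

Together with (13), this gives $(n\ell-1)b=0$. As $\ell$ is an integer, we conclude that $b=0$, $B=0$ and $c=-1/n$.

It remains to determine $c_0$. Now $g=F$, and the nonzero functions $w_i=F-p_i$ satisfy

$$\frac{w_i'}{w_i}=-\frac1{p_i}=\frac{f-p_i'}F.$$

Their product $M$ is a polynomial. Since $\sum p_i=\ell F-v/n+\text{const}$,

$$\frac{M'}M=\frac{F'-\beta}F,\qquad \beta=\ell+1-\frac1n\ne0.$$

It follows that $F$ has simple roots and that $\deg M=n$. At a root $\zeta$ of $F$, the multiplicity of $M$ is $1-\beta/F'(\zeta)$, which is never $1$.

So $M$ vanishes at no more than $n/2$ of the $n$ roots. At least two roots therefore satisfy $F'(\zeta)=\beta$. Every root satisfies $\zeta F'(\zeta)=(1-1/n)\zeta-nc_0$, so these two both solve $\ell\zeta=-nc_0$. This forces $\ell=0$ and $c_0=0$.

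Thus $F=v^n-v/n$ and $b=0$. Undoing the normalizations gives case (C). Theorem 1 and Section 3.1 now yield the classification.

> **Theorem 2.** Consider (1) with $a>0$ and $F(\theta)\ne b\theta$.
>
> (i) Let $F$ be a polynomial. In cases (A), (B) and (C), the flow is differentially algebraic and there is a closed-form test for all states and step lengths. In every other case there is no closed-form test even locally.
>
> (ii) Let $F=\kappa e^{v/\Delta}+cv+c_0$, with $\kappa\Delta\ne0$ and $c\ne b$. Then there is no closed-form test even locally.
>
> In all the negative cases, Theorem 1 and its corollary apply.

## 4. Application: a neuron with two synaptic conductances

Consider

$$\dot v=-g_L(v-V_L)-g_1(v-V_1)-g_2(v-V_2),\qquad \dot g_i=-\lambda_ig_i, \tag{16}$$

with $\lambda_i>0$ and $V_1\ne V_2$. From now on $g_1,g_2$ denote initial values. Put

$$x_i=e^{-\lambda_it},\qquad Y=\exp\Big(g_Lt-\frac{g_1x_1}{\lambda_1}-\frac{g_2x_2}{\lambda_2}\Big).$$

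Variation of constants gives

$$(v(h)-\theta)Y(h)=(v(0)-\theta)Y(0)+I, \tag{17}$$

where

$$I(g_1,g_2,h)=\int_0^h\Big[g_L(V_L-\theta)+\sum_i(V_i-\theta)g_ix_i\Big]Y\,dt.$$

**Rational ratio.** Write $\lambda_i=m_i\lambda$ with positive integers $m_i$, and let $I_j=\int_0^he^{-j\lambda t}Y\,dt$. Then $\partial_{g_i}I_j=-I_{j+m_i}/\lambda_i$, and

$$(g_L-j\lambda)I_j+g_1I_{j+m_1}+g_2I_{j+m_2}=\big[e^{-j\lambda t}Y\big]_0^h.$$

This recurrence expresses all the $I_j$ rationally through finitely many of them and finitely many elementary functions. Hence the flow is differentially algebraic.

**Irrational ratio.** Suppose that $T$ is closed-form on an open set of regular states. By (17), $T_v\ne0$ there. Solving $T=h$ for $v(0)$ shows that $I$ is closed-form near some point with $g_1g_2\ne0$.

Fix these values of $g_1,g_2$ and let $h$ vary. We have $(\partial_{g_1}^mI)'=P_m(x_1,x_2)Y$, where $P_m$ is a polynomial with leading form

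$$\Big(-\frac{x_1}{\lambda_1}\Big)^m\sum_i(V_i-\theta)g_ix_i. \tag{18}$$

By Lemma 2, the functions $\partial_{g_1}^mI$ are algebraically dependent over $L=\mathbf C(x_1,x_2,Y)$.

The Kolchin–Ostrowski theorem (Kolchin, 1968) states that algebraically dependent primitives of elements of a differential field, in an extension without new constants, have a nontrivial constant linear combination in that field. So $\Pi Y$ has a primitive in $L$ for some nontrivial combination $\Pi$ of the $P_m$.

The functions $x_1,x_2$ are algebraically independent. The function $Y$ is transcendental over them, because $Y'/Y$ has degree one in the $x_i$, whereas logarithmic derivatives of rational functions have degree at most zero. Expand the primitive as a Laurent series in $Y$. The coefficient $R\in\mathbf C(x_1,x_2)$ of $Y$ satisfies

$$R'+(g_L+g_1x_1+g_2x_2)R=\Pi.$$

An irreducible factor of the denominator of $R$ must divide its own derivative. It is then an eigenvector of $\sum\lambda_ix_i\partial_{x_i}$, and hence a monomial, since $\lambda_1/\lambda_2$ is irrational. So $R$ is a Laurent polynomial.

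Comparing leading forms, we find that $g_1x_1+g_2x_2$ divides one of the forms (18). This contradicts $V_1\ne V_2$. Lemma 1 gives:

> **Theorem 3.** Consider (16) with $\lambda_1,\lambda_2>0$ and $V_1\ne V_2$. If $\lambda_1/\lambda_2$ is rational, there is a closed-form test for all states and step lengths. Otherwise there is none even locally.

## 5. Summary and discussion

Time reversal describes the spike region of any neuron model geometrically. Whether that description can be written in closed form depends on the derivatives of the moving threshold. For planar Noetherian models with a simple tangency, a closed form requires a solution of the single linear equation (2c). The double crossings that cause missed spikes supply the last step of the proof.

When no equilibrium lies on the threshold, the results show that:

- the Izhikevich neuron with $b\ne0$ has no closed-form test, and neither have the cubic (FitzHugh–Nagumo) and quartic models of the form (1) with $b\ne0$;
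- the adaptive exponential neuron, $F=e^v-v+I$, has none for $b\ne-1$, and this includes the leaky exponential neuron with an exponential current;
- adding synaptic currents or conductances to these models does not restore a closed form;
- among polynomial models (1), the affine and quadratic cases already used for exact simulation are joined only by the power-law family (C).

The results have several limits. The tests provided in the positive cases may use root finding. The negative results concern exact formulas and do not restrict numerical approximation. Our function class does not contain all integrals with parameters, as Section 4 shows, and it admits special functions with state-dependent indices only when they can be built from the listed operations.

We have not treated the exponential case $c=b$, equilibria on the threshold, or general higher-dimensional models without a suitable invariant plane, such as that of Hodgkin and Huxley. Lemmas 1 and 2 hold in every dimension and provide a starting point for these models.

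## Appendix A. From tests to the spike time

We prove Lemma 1. The region $Z$ is the projection of the set defined by

$$v(\Phi_ts)=\theta,\qquad h=t+y^2,\qquad t>0,\qquad v(s)<\theta.$$

This proves the first assertion.

For the second, we claim that if a map $\varphi$ and a function $\chi$ are closed-form on an open set $U$, then $\varphi(\{\chi=0\})$ is a countable union of images of closed-form immersions. We use induction on $\dim U$ and may assume $U$ connected. Dimension zero is trivial.

Suppose that $\chi\not\equiv0$. Every zero of $\chi$ lies on one of the countably many smooth hypersurfaces

$$\{\partial^\alpha\chi=0,\ d\partial^\alpha\chi\ne0\}.$$

Each is covered by countably many closed-form charts, by the implicit function theorem. Apply the induction hypothesis to $\varphi$ and $\chi$ in these charts.

Suppose that $\chi\equiv0$. The locus where $\varphi$ has less than its maximal rank is the zero set of a nonzero sum of squared minors, so the previous case covers it. Elsewhere, the rank theorem shows that $\varphi$ has locally the same image as its restriction to a coordinate slice on which it is an immersion. This proves the claim.

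Now suppose that a test exists on $W$, and decompose $Z\cap W$ in this way. Images of dimension $N+1$ are open subsets of $Z$, so they miss the graph of $T$. The part of this graph in $W$ is therefore covered by countably many compact pieces of embedded closed-form manifolds of dimension at most $N$.

By Baire's theorem, one piece contains an open part of the graph. This piece has dimension $N$. In its parametrization $u\mapsto(s(u),h(u))$, the map $s$ is locally invertible over that part. Hence $T=h\circ s^{-1}$ is closed-form on an open set. ∎

## Appendix B. The first correction term

We derive (15) from (12)–(14). Put $z=v^{1-n}$ and $d=c-b$. The sign $\approx$ denotes equality up to a relative error $O(v^{-n})$. We have

$$q\approx-\frac vn(1+Bz),\qquad q'\approx-\frac1n\big(1+(2-n)Bz\big),\qquad g\approx v^n(1+dz).$$

Equation (9) gives

$$\varepsilon\approx\frac{v^{-n}}n(1+ez),\qquad e=(2-n)B-d-\frac1n.$$

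Consequently

$$G\approx-\frac{v^{1-2n}}{n^2}(1+\xi z),\qquad \xi=2B-d+\frac{2n-1}ne,$$

and

$$G'\approx\frac{2n-1}{n^2}v^{-2n}\Big(1+\frac{3n-2}{2n-1}\xi z\Big).$$

Next, differentiate $J'=Jg/p^2$ with respect to $\eta$ at $\eta=0$, using $Jp_\eta=1$. This gives $J_1'=J_1g/p^2-2g/p^3$. Here $p\approx v^n(1+cz)$ and $J_1\sim2v^{1-2n}/(2n-1)$, so

$$J_1'\approx-2v^{-2n}\Big(1+\Big(d-3c-\frac1{2n-1}\Big)z\Big).$$

By (12), the two coefficients of $z$ agree:

$$(3n-2)\xi-(2n-1)(d-3c)+1=0.$$

After substitution of $\xi$, $e$, $d$ and the value of $c$ from (14), the left side equals

$$\frac{2(n-1)(3n-1)}n\big(b-(n-2)B\big).$$

This proves (15). ∎
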